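# Multi-Task Off-Policy Learning from Personalized Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs of a recommender system are collected by an earlier policy that was already tailored to each user. The logging policy of a task is therefore correlated with the parameter of that task, which Bayesian analyses of multi-task off-policy learning exclude. We determine how much can be gained by pooling such logs. We consider $m$ linear contextual bandit tasks with $n$ interactions each, task heterogeneity $\tau$, and unknown logging policies that cover the best policy with coefficient $C$. Once $m$ exceeds a polynomial in the problem parameters, the minimax suboptimality is of order
$$\tau\sqrt{\frac{C}{n\min\{n,\log m\}}}\,,$$
capped at the scale of the rewards. Thus pooling multiplies the sample size by $\log m$ rather than by $m$, and never by more than $n$. The rate is attained by a pessimistic algorithm, also when $n$ is far below the dimension. For policy evaluation with many tasks, we find the minimax error including its leading constant, and show that its worst case over all dimensions occurs in a two-armed bandit.

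## 1 Introduction

A system that serves many users has little data about each of them, and rarely gets to experiment on them. It is natural to treat each user as a *task* and to learn policies offline from the pooled logs. Hong et al. (2022) formalized this idea in a hierarchical Bayesian model and proposed the algorithm HierOPO. Their error bound has a *hyper-parameter term*, the cost of learning what the tasks have in common, which vanishes as $m^{-1/2}$ with the number of tasks $m$. Each task may have its own logging policy, and these policies need not be known.

Their graphical model has no edge from the parameter of a task to its logged actions. Yet the usual reason for users to have different logging policies is that the old system knew something about them. It may have been trained on records that were later deleted, or the users may have chosen for themselves. We call such logs *personalized*. Personalization does not bias regression within one task. Across tasks it does, because each action is observed mostly in the tasks that it suits. The question behind the work of Hong et al., how much pooling helps when the logging policies are unknown, thus needs a new answer for these logs.

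We make the following contributions. First, we show that $n$ interactions with a task suffice for an estimator whose bias is that of ridge regression on about $nJ$ interactions, for any $J\le n$ and in any dimension. Its variance is exponential in $J$, and we pay for that with tasks. Second, we build a pessimistic algorithm, AmpOPO, on this estimator. It competes with every covered policy without knowing which policies are covered. Third, we prove a matching lower bound. One consequence holds in the linear Gaussian model of Hong et al. itself: with fewer than order $\sqrt C$ interactions per task, no number of tasks reveals the better of two actions. Finally, we find the exact asymptotic minimax error of policy evaluation. This rests on a general device that turns an estimator based on the pull count of one arm into an estimator for linear features.

## 2 Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. For $\Gamma\succeq0$, let $\|u\|_{\Gamma^+}=(u^\top\Gamma^+u)^{1/2}$ if $u$ is in the range of $\Gamma$, and $\infty$ otherwise. The Chebyshev polynomial of degree $k$ is $T_k$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.

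Task $s\in[m]$ has a hidden *parameter* $\theta_s\in\mathbb R^d$, a hidden *logging policy* $\pi_{0,s}$, and an observed *profile* $Z_s$. The triples $(\theta_s,\pi_{0,s},Z_s)$ are i.i.d. across tasks, and the dependence within a triple is arbitrary. We write $\mathbb E_s$ for the expectation conditioned on the triple.

Given the triple, the log of task $s$ consists of $n$ i.i.d. interactions $(X,A,Y)$. The context $X$ has a known distribution $P_{\mathsf x}$, and the action $A$ is chosen by $\pi_{0,s}$ from $X$. The reward $Y$ has conditional mean $\phi(X,A)^\top\theta_s$ and conditional variance at most $\sigma^2$. Let
$$\Gamma_s=\mathbb E_s[\phi(X,A)\phi(X,A)^\top]\,.$$

**Assumption 1.** The features satisfy $\|\phi(x,a)\|\le1$. The hyper-parameter $\mu=\mathbb E\theta_s$ satisfies $\|\mu\|\le B$, and $\mathbb E\|\theta_s-\mu\|^2\le\tau^2$. The bounds $B$ and $\tau$ are known, and $\sigma,\tau\le B$.

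This includes the Gaussian task prior $\mathcal N(\mu,\Sigma_0)$, with $\tau^2=\operatorname{tr}\Sigma_0$.

A *policy* $\pi$ maps a context and a profile to an action. Its mean feature vector, *value*, and *coverage coefficient* are
$$u_\pi(z)=\mathbb E_{X\sim P_{\mathsf x}}\,\phi(X,\pi(X,z))\,,\qquad V(\pi)=\mathbb E[u_\pi(Z_s)^\top\theta_s]\,,\qquad C(\pi)=\mathbb E\|u_\pi(Z_s)\|^2_{\Gamma_s^+}\,.$$
Given a finite class $\Pi$, we seek $\hat\pi$ whose *suboptimality* $\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)$ is at most $\varepsilon$ with probability at least $1-\delta$.

With an empty profile, this is the problem of serving a new task. The profile can also be an earlier part of the task's own log. Then $\Pi$ can consist of task-conditioned rules, such as acting on the Gaussian posterior under various hyper-parameters. The population form of the coverage assumption of Hong et al., with their constant $\gamma$, implies $C(\pi)\le1/\gamma$ for every policy that is greedy for a parameter computed from the profile.

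## 3 Algorithm

We compute one estimate per task (Section 3.1) and combine the estimates into lower confidence bounds on policy values (Section 3.2). Section 3.3 describes two other designs.

### 3.1 Amplified Regression

Fix $J\in[n]$ and take $J$ disjoint blocks of $b=\lfloor n/J\rfloor$ interactions from the log of a task. For block $t$, let
$$G_t=\sum\phi\phi^\top,\qquad S_t=\sum\phi\,Y,\qquad R_t=(I+G_t)^{-1},\qquad P_t=I-R_t\,,$$
where the sums are over the block. Starting from $\theta^0=0$, compute
$$\theta^t=\theta^{t-1}+\eta_tR_t(S_t-G_t\theta^{t-1})\,,\qquad \eta_t=\frac1{\sin^2(\pi t/J)}\ \text{ for }t<J\,,\qquad\eta_J=1\,.\tag{1}$$
A step with $\eta_t=1$ gives the Gaussian posterior mean under a prior centered at $\theta^{t-1}$. The other steps overshoot on purpose. The outputs are
$$\hat\theta_s=\theta^J,\qquad \hat F_s=(I-\eta_JP_J)\cdots(I-\eta_1P_1)\,.$$

### 3.2 Pessimism Across Tasks

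For a policy $\pi$, an *offset* $v\in\mathbb R^d$, and $u=u_\pi(Z_s)$, task $s$ reports
$$\hat V_s=(u+v)^\top\hat\theta_s\,,\qquad U_s=(I-\hat F_s)^\top v-\hat F_s^\top u\,,\qquad Q_s=u^\top\hat F_su+\frac{u^\top R_Ju}{J^2}+v^\top(I-\hat F_s)v\,.$$
The first statistic estimates $V(\pi)$. The second measures its bias due to $\mu$, which a good offset cancels. The third measures its bias due to $\theta_s-\mu$.

We aggregate by the geometric median of means, which has the following guarantee (Minsker, 2015). There is a universal $c_0\ge1$ such that, from $m\ge c_0\log(2/\delta')$ i.i.d. copies of a random vector $\xi$, its error is at most
$$c_0\sqrt{\mathbb E\|\xi\|^2\log(2/\delta')/m}\tag{2}$$
with probability at least $1-\delta'$.

> **Algorithm 1** (AmpOPO: amplified off-policy optimization).
>
> **Input:** the logs, $\Pi$, $\delta$, and a finite set of offsets $\mathcal V$.
>
> 1. Set $\ell=\log(6|\Pi||\mathcal V|/\delta)$ and $\omega_J=2c_0\,12^J\sqrt{\ell/m}$.
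> 2. For each $\pi\in\Pi$, $v\in\mathcal V$, and $J\in[n]$ with $\omega_J\le1$, aggregate $\hat V_s,U_s,Q_s$ into $\bar V,\bar U,\bar Q$ at level $\delta'=\delta/(3\cdot2^J|\Pi||\mathcal V|)$. Set
> $$\rho=\sqrt{\max\{\bar Q,0\}}+\omega_J(1+\|v\|)\,,\qquad c(\pi,v,J)=B\|\bar U\|+2\tau\rho+2B\omega_J(1+\rho)\,.$$
> 3. **Output** the policy of the triple that maximizes $\bar V-c(\pi,v,J)$, or any policy if there is no triple.

By default, $\mathcal V$ is an $m^{-1/2}$-net of the ball of radius $m$, of size at most $(3m^{3/2})^d$. Then $\ell\le\log(6|\Pi|/\delta)+2d\log(3m)$.

### 3.3 Alternative Designs

Suppose that the logging policies were known, so that $\Gamma_s$ could be computed. If $C(\pi)<\infty$, then $u_\pi(Z_s)^\top\Gamma_s^+\frac1n\sum\phi Y$ is unbiased for $V(\pi)$. For $\|\theta_s\|\le B$, its variance is at most $B^2+(B^2+\sigma^2)C(\pi)/n$. Averaging over tasks gives the rate $m^{-1/2}$ despite personalization.

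HierOPO does not use $\Gamma_s$, and weights each task by how informative its log is. In personalized logs these weights are correlated with $\theta_s$, and the resulting bias does not average out (Section 7).

## 4 Single-Task Analysis

We first analyze (1) in one task. Let $W_s=\mathbb E_sR_1$ and $F_s=\mathbb E_s\hat F_s$.

**Theorem 1.** *We have $\mathbb E_s\hat\theta_s=(I-F_s)\theta_s$. The matrix $F_s$ is symmetric and*
$$0\preceq F_s\preceq\Big(I+\frac{nJ}{12}\Gamma_s\Big)^{-1},\qquad F_s\preceq W_s\preceq\Big(I+\frac b2\Gamma_s\Big)^{-1}.\tag{3}$$
*Moreover, for every $y\in\mathbb R^d$,*
$$\begin{aligned}\mathbb E_s\|(I-\hat F_s)^\top y\|^2&\le36^J\,y^\top(I-F_s)y\,,\\ \mathbb E_s\|\hat F_s^\top y\|^2&\le36^J\,y^\top W_sy\,,\\ \mathbb E_s(y^\top\hat\theta_s)^2&\le36^J(\|\theta_s\|^2+\sigma^2)\,y^\top(I-F_s)y\,.\end{aligned}\tag{4}$$

*Proof.* See Appendix A.1. The blocks are independent, so $F_s$ is a polynomial in $W_s$. Our step sizes make this polynomial a Fejér kernel. The moment bounds follow by telescoping the product. ∎

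The first bound in (3) is the bias matrix of ridge regression with design matrix $nJ\Gamma_s/12$. For $J=n$, this corresponds to order $n^2$ interactions.

## 5 Multi-Task Analysis

Our upper bound holds for all policies and all $J$ at once.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the output of AmpOPO satisfies, for all $\pi\in\Pi$ and $J\in[n]$,*
$$V(\pi)-V(\hat\pi)\ \lesssim\ \underbrace{\tau\sqrt{\frac{C(\pi)}{nJ}}}_{\text{Personalization term}}+\underbrace{12^JB\sqrt{\Big(1+\frac{C(\pi)}n\Big)\frac\ell m}}_{\text{Sampling term}}\,.$$
*With $\mathcal V=\{0\}$, the same holds with $B$ in place of $\tau$. In that case the bound does not depend on $d$.*

*Proof.* See Appendix A.2. We show that every triple $(\pi,v,J)$ yields a valid confidence interval, and then exhibit an offset for which it is short. ∎

The lower bound needs only a *two-armed bandit*, where $d=1$, $\phi(x,a)=a\in\{0,1\}$, and the profile is empty. Let
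$$\Lambda=\min\{n,\log m\}\,.$$

**Theorem 3.** *There are universal $c_1,c_2>0$ such that the following holds for all $m\ge2$, $n\ge1$, $C\ge2$, $0<\tau\le B$, and $0\le\sigma\le B$. For every algorithm, there is a two-armed bandit that satisfies Assumption 1, has deterministic logging policies, and has $C(\pi)\le C$ for all $\pi$, on which the suboptimality is at least*
$$c_1\min\Big\{B,\ \tau\sqrt{\frac C{n\Lambda}}\Big\}$$
*with probability at least $1/3$. If $C\ge c_2n\Lambda$, the same statement holds with suboptimality $\tau/2$, Gaussian rewards, and a task prior $\mathcal N(\mu,\tau^2)$ of known variance.*

*Proof.* See Appendix A.3. We show that personalization can make any two task priors produce nearly the same logs, at a cost in coverage proportional to a $\chi^2$-type distance between them. ∎

Together, the theorems give our main result. Let $\varepsilon_*$ be the smallest suboptimality that can be guaranteed at $\delta=1/4$ in all problems with given $d$ and $|\Pi|\ge2$ that satisfy Assumption 1 and whose best policy has coverage coefficient at most $C$.

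**Corollary 4.** *Let $C\ge2$, $\tau>0$, and $\sqrt m\ge(B/\tau)^2(1+n/C)\,\ell$. Then*
$$\varepsilon_*\asymp\min\Big\{B,\ \tau\sqrt{\frac C{n\min\{n,\log m\}}}\Big\}\,.$$

*Proof.* The lower bound is Theorem 3. Under the condition on $m$, the sampling term in Theorem 2 is at most $12^Jm^{-1/4}\tau\sqrt{C/n}$. Take $J=\min\{n,\lceil(\log m)/20\rceil\}$. Then $J\gtrsim\Lambda$ and $12^Jm^{-1/4}\le12m^{-1/8}\lesssim\Lambda^{-1/2}$. Finally, the suboptimality never exceeds $4B$. ∎

For the evaluation of one policy, we also obtain the constant. Consider problems where
$$\|\theta_s\|\le B\ \text{ almost surely},\qquad\mathbb E\|u_\pi(Z_s)\|_{\Gamma_s^+}\le\kappa\,.$$
The second condition holds for $\kappa=\sqrt{C(\pi)}$. Let $\mathcal R(m,n)$ be the minimax value of $\mathbb E|\hat V-V(\pi)|$ over these problems, for the worst dimension, features, and policy. Define
$$\psi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)\,,\qquad k(m)=\max\{k\in\{0,\dots,n\}:2n\,\psi(k/n)\le\log m\}\,.$$

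**Theorem 5.** *Fix $B,\kappa>0$ and $\sigma\ge0$. Let $m\to\infty$, with $n$ fixed or varying, such that $\log n=o(\log m)$ and $2n+1\ge\kappa^2$. Then*
$$\mathcal R(m,n)=(1+o(1))\,\frac{B\kappa}{2k(m)+1}\,,$$
*and the lower bound holds in two-armed bandits. In particular,*
$$\mathcal R(m,n)\sim\frac{B\kappa}{2\sqrt{n\log m}}\ \text{ if }\log m=o(n)\,,\qquad\mathcal R(m,n)\sim\frac{B\kappa}{2n+1}\ \text{ if }m\ge4^n.$$

*Proof.* See Appendix A.4. The estimator makes one pass of stochastic gradient descent with a complex step size $1-w$. For $|w|=1$, no step expands the error. The coefficient of $w^j$ in the result then plays the role of the event that an arm was pulled $j$ times. ∎

### 5.1 Discussion

The sampling term at $J=1$ depends on $m$, $n$, and coverage as the hyper-parameter term of Hong et al. does. The personalization term is new. It vanishes when the tasks are identical, so similarity between tasks still helps, and it does so exactly linearly in $\tau$. It does not vanish when the rewards are noiseless.

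Corollary 4 says how long each log must be. Suppose that $\Gamma_s\succeq I/(2d)$, so that $C=2d$. For $m$ as in the corollary, suboptimality $o(\tau)$ is attained once $n\gg\max\{\sqrt d,\ d/\log m\}$. This allows $n\ll d$, where the design matrix of every task is singular. Conversely, when $n$ is below a small multiple of $\sqrt C$, Theorem 3 rules out learning for every $m$, even in the Gaussian model.

By Section 3.3, knowing the logging policies restores the rate $m^{-1/2}$ for bounded parameters. By Theorem 5, reaching the same accuracy without them takes exponentially many tasks, or is impossible.

## 6 Related Work

**Off-policy optimization.** Pessimism under single-policy coverage is due to Jin et al. (2021) and Rashidinejad et al. (2021), and Zanette et al. (2021) measure coverage through the mean feature vector. The Bayesian analyses of Hong et al. (2022), Petrik et al. (2024), and Aouali et al. (2025) treat the logged actions as uninformative about the parameters. Gupta and Kamble (2026) allow such dependence in multi-task pricing, where they rely on exogenous price variation within each task. That unknown propensities can ruin the parametric rate goes back to Robins and Ritov (1997).

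**Correlated random coefficients.** In econometrics, estimating $\mu$ in our model is the problem of average partial effects. Chamberlain (1992) treats $n>d$ and Graham and Powell (2012) treat $n=d$. They allow general dependence over time. We assume stationary logging and allow any $n$ and $d$. Chernozhukov et al. (2026) debias an average of per-unit ridge regressions, and our offset serves the same purpose as their matrix correction. Beyhum et al. (2026) reduce the bias of average effects in nonlinear panels by approximate operator inversion.

**Polynomial approximation.** A logarithmic gain in effective sample size, with a lower bound by moment matching, is well known for functionals of discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). The closest work to ours is Ma et al. (2022), who give a minimax Chebyshev estimator for multi-armed bandits with a known minimum logging probability. Zeng et al. (2024) prove a related lower bound for treatment effects with many strata. The two regimes $1/n$ and $1/\sqrt{n\log m}$ also appear in learning a population of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). These methods work with counts of repeated outcomes, whereas a feature vector may never repeat. Our lower bounds follow their approach. To our knowledge, the matching upper bound for arbitrary linear features, its adaptation to single-policy coverage, and the exact constant are new.

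We also borrow several tools. Products of independent samples estimate polynomials of a covariance matrix in Kong and Valiant (2018). Chebyshev step sizes are classical (Young, 1953), and the polynomial behind the constant $1/(2n+1)$ is familiar from the complexity of linear equations (Nemirovsky, 1992). A bound similar to ours on $W_s$ is in Mourtada and Rosasco (2022).

## 7 Example

The failure of HierOPO needs no elaborate construction. Take the two-armed bandit with Gaussian rewards, $\sigma=\tau=B$, and $\theta_s\sim\mathcal N(-\tau/10,\tau^2)$. Arm 0 is the better choice for a new task. The old system is good at its job. It pulls arm 1 always when $\theta_s\ge0$, and with probability $1/(2n)$ otherwise. Hence $C(\pi)\le2n$ for all $\pi$.

Let $N_s$ be the number of pulls of arm 1 and $w(j)=j/(j\tau^2+\sigma^2)$. As $m\to\infty$, the hyper-posterior mean of HierOPO converges to $\mathbb E[w(N_s)\theta_s]/\mathbb E[w(N_s)]$. We have $\mathbb E\max\{\theta_s,0\}\ge0.35\tau$ and $\mathbb E\max\{-\theta_s,0\}\le0.46\tau$. A task with $\theta_s<0$ has $N_s\ge1$ with probability at most $1/2$. The numerator is therefore at least $0.12\,\tau\,w(n)$, and the limit is at least $0.12\,\tau$.

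So for any pessimism parameter $\alpha\le0.1$, which includes the value in the experiments of Hong et al., HierOPO eventually gives arm 1 to a new task. It loses $\tau/10$ for every $n$. By Theorem 2 with $J=n$, AmpOPO loses $O(\tau/\sqrt n)$ as $m\to\infty$.

## 8 Conclusions

When logs are personalized and the logging policies are unknown, $m$ tasks are worth a factor of $\min\{n,\log m\}$ in sample size. This holds for any linear features, and coverage of a single policy is enough to attain it.

Our results have limits. The guarantees are averaged over tasks, and they need stationary logging within a task. The default offset set is exponential in $d$. The choice $\mathcal V=\{0\}$ takes time polynomial in $m$, $n$, $d$, and $|\Pi|$, but its bound is optimal only for $\tau\asymp B$. The exact constant is for evaluation and not for learning. For Gaussian task priors, we locate the threshold $n\Lambda\asymp C$ but do not claim that our rate is optimal beyond it.

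## A Appendix

### A.1 Proof of Theorem 1

We drop the task index from $\theta,\Gamma,W,F$, and $\hat F$. Let $M_t=I-\eta_tP_t$ and $e_t=S_t-G_t\theta$. Since $R_tG_t=P_t$, the update (1) reads $\theta^t-\theta=M_t(\theta^{t-1}-\theta)+\eta_tR_te_t$. Hence
$$\hat\theta=(I-\hat F)\theta+\sum_{t=1}^J\eta_tM_J\cdots M_{t+1}R_te_t\,.\tag{5}$$
Given the features, the $e_t$ are independent and centered, with covariance at most $\sigma^2G_t$. This proves $\mathbb E_s\hat\theta=(I-F)\theta$. Since the blocks are i.i.d.,
$$F=f(I-W)\,,\qquad f(\lambda)=\prod_{t=1}^J(1-\eta_t\lambda)\,.$$

**Lemma 6.** $W\preceq(I+b\Gamma/2)^{-1}$.

*Proof.* We have $y^\top R_1y=\min_{a\in\mathbb R^b}\|y-\sum_ia_i\phi_i\|^2+\|a\|^2$. Choose $a_i=\phi_i^\top z$ for $z=(2I+b\Gamma)^{-1}y$. The total variance of $G_1z$ is at most $b\,z^\top\Gamma z$, because $\|\phi_i\|\le1$. Therefore
$$y^\top Wy\le\|y-b\Gamma z\|^2+2b\,z^\top\Gamma z=2z^\top(2I+b\Gamma)z=y^\top(I+b\Gamma/2)^{-1}y\,.\qquad∎$$

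**Lemma 7.** *We have $\prod_t(1+\eta_t)\le6^J$. For $\lambda\in[0,1)$,*
$$0\le f(\lambda)\le\min\Big\{1-\lambda,\ \Big(1+\frac{J^2\lambda}{3(1-\lambda)}\Big)^{-1}\Big\}\,.$$

*Proof.* Let $\lambda=\sin^2\vartheta$. The product formula for the sine gives
$$\frac{\sin J\vartheta}{J\sin\vartheta}=\prod_{t=1}^{J-1}\frac{\sin(\pi t/J+\vartheta)}{\sin(\pi t/J)}\,.$$
Multiplying this by the same identity at $-\vartheta$ and by $1-\lambda$, we get
$$f(\lambda)=\frac{\sin^2J\vartheta}{J^2\tan^2\vartheta}=(1-\lambda)\,\frac{1-T_J(1-2\lambda)}{2J^2\lambda}\,.$$
So $\prod_t(1+\eta_t)=f(-1)=(T_J(3)-1)/J^2\le6^J$. Also $0\le f(\lambda)\le1-\lambda$, since $|\sin J\vartheta|\le J\sin\vartheta$.

Let $y=J\tan\vartheta\ge J\vartheta$. If $y\le\pi/2$, then $1/f\ge1/\sin^2y\cdot y^2\ge1+y^2/3$, by the standard bound $1/\sin^2y\ge1/y^2+1/3$. If $y>\pi/2$, then $1/f\ge y^2\ge1+y^2/3$. ∎

Lemma 7 gives $0\preceq F\preceq W$ and $F\preceq(I+J^2(W^{-1}-I)/3)^{-1}$. Lemma 6 gives $W^{-1}-I\succeq b\Gamma/2$. Since $b\ge n/(2J)$, this proves (3).

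To prove (4), write $\|\xi\|_s=(\mathbb E_s\|\xi\|^2)^{1/2}$ and let
$$p=y^\top(I-W)y\le y^\top(I-F)y\,,\qquad y_t=M_{t+1}\cdots M_Jy\,,\qquad A_t=\prod_{i>t}(1+\eta_i)\,.$$
Since $0\preceq P_i\preceq I$, we have $\|M_i\|\le1+\eta_i$ and $\|P_iy\|_s\le\|P_i^{1/2}y\|_s=\sqrt p$. By telescoping,
$$y-y_t=\sum_{i>t}\eta_iM_{t+1}\cdots M_{i-1}P_iy\,,\qquad\text{so}\qquad\|y-y_t\|_s\le(A_t-1)\sqrt p\,.$$
The case $t=0$ is the first bound in (4). The second follows from $\hat F^\top y=M_1\cdots M_{J-1}R_Jy$ and $R_J^2\preceq R_J$.

For the third, note that $R_tG_tR_t\preceq P_t$ and $\|P_t^{1/2}y_t\|_s\le\sqrt p+\|y-y_t\|_s\le A_t\sqrt p$. By (5),
$$\mathbb E_s(y^\top\hat\theta)^2\le\|\theta\|^2A_0^2\,p+\sigma^2\sum_t\eta_t^2A_t^2\,p\,.$$
The claim follows from $\sum_t\eta_tA_t=A_0-1\le6^J$. ∎

### A.2 Proof of Theorem 2

For a triple $(\pi,v,J)$, write $\omega=\omega_J$, $u=u_\pi(Z_s)$, and
$$q=\mathbb EQ_s=\mathbb E\big[u^\top F_su+u^\top W_su/J^2+v^\top(I-F_s)v\big]\,.$$
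The three terms are nonnegative.

**Lemma 8.** *With probability at least $1-\delta$, all triples with $\omega\le1$ satisfy $|\bar V-V(\pi)|\le c(\pi,v,J)$ and*
$$\rho\le\sqrt q+2\omega(1+\|v\|)\,,\qquad\|\bar U\|\le\|\mathbb EU_s\|+\omega(1+\sqrt q)\,.\tag{6}$$

*Proof.* We start with the bias. Let $r=\mathbb E_sU_s=(I-F_s)v-F_su$. Jensen's inequality in an eigenbasis of $F_s$ gives $\|r\|^2\le v^\top(I-F_s)v+u^\top F_su$, so $\mathbb E\|r\|^2\le q$. By Theorem 1, $\mathbb E_s\hat V_s=(u+r)^\top\theta_s$. Hence
$$|\mathbb E\hat V_s-V(\pi)|=\big|(\mathbb Er)^\top\mu+\mathbb E[r^\top(\theta_s-\mu)]\big|\le B\|\mathbb EU_s\|+\tau\sqrt q\,.\tag{7}$$

Next we apply (4), together with $\|\theta_s\|^2+\sigma^2\le3B^2+2\|\theta_s-\mu\|^2$ and $\mathbb E[u^\top W_su]\le\min\{1,J^2q\}$. This gives
$$\begin{aligned}(\mathbb E\hat V_s^2)^{1/2}&\le2\cdot6^J\big[B(1+\sqrt q)+\tau(1+\|v\|)\big]\,,\\(\mathbb E\|U_s\|^2)^{1/2}&\le6^J(1+\sqrt q)\,,\\(\mathbb EQ_s^2)^{1/2}&\le2J\,6^J(1+\|v\|)\sqrt q\,.\end{aligned}$$
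We have $\log(2/\delta')\le2J\ell$ and $2J\sqrt{2J}\le2\cdot2^J$. Also, $\omega\le1$ implies $m\ge2c_0J\ell$. By (2) and a union bound, with probability at least $1-\delta$ all triples satisfy
$$\begin{aligned}|\bar V-\mathbb E\hat V_s|&\le\omega\big[B(1+\sqrt q)+\tau(1+\|v\|)\big]\,,\\ \|\bar U-\mathbb EU_s\|&\le\omega(1+\sqrt q)\,,\\ |\bar Q-q|&\le\omega(1+\|v\|)\sqrt q\,.\end{aligned}$$
The last line implies $|\sqrt{\max\{\bar Q,0\}}-\sqrt q|\le\omega(1+\|v\|)$. So (6) holds, and both $\sqrt q$ and $\omega(1+\|v\|)$ are at most $\rho$. Adding (7) to the first line and using the second gives $|\bar V-V(\pi)|\le c(\pi,v,J)$. ∎

On this event, the choice of $\hat\pi$ gives $V(\pi)-V(\hat\pi)\le2c(\pi,v,J)$ for every triple. Fix $\pi$ and $J$, and let $a^2=12C(\pi)/(nJ)$. We may assume $\omega\le1$ and $a\omega\le1$. Otherwise the claimed bound is $\gtrsim B$, while $|V|\le2B$. By (3),
$$\mathbb E\big[u^\top F_su+u^\top W_su/J^2\big]\le\tfrac43a^2.\tag{8}$$

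For $v=0$, we have $\|\mathbb EU_s\|\le\sqrt q\le2a$. Then (6) gives $c(\pi,0,J)\lesssim B(a+\omega)$, which proves the claim for $\mathcal V=\{0\}$.

For the default $\mathcal V$, let $H=I-\mathbb EF_s$ and $h=\mathbb E[F_su]$, so that $\mathbb EU_s=Hv-h$. The first bound in (3) implies $F_s^{1/2}(I+\frac{nJ}{12}\Gamma_s)F_s^{1/2}\preceq I$, and thus
$$\tfrac{nJ}{12}\,F_s\Gamma_sF_s\preceq F_s(I-F_s)\preceq I-F_s\,.$$
By the Cauchy–Schwarz inequality, every $y$ satisfies
$$y^\top h\le\mathbb E\Big[\|u\|_{\Gamma_s^+}\sqrt{y^\top F_s\Gamma_sF_sy}\Big]\le a\sqrt{y^\top Hy}\,.$$
Let $v_*=(H+\omega^2I)^{-1}h$. Then
$$v_*^\top Hv_*+\omega^2\|v_*\|^2=v_*^\top h\le a\sqrt{v_*^\top Hv_*}\,.$$
Hence $v_*^\top Hv_*\le a^2$ and $\|v_*\|\le a/\omega\le\omega^{-2}\le m$. Also $\|Hv_*-h\|=\omega^2\|v_*\|\le a\omega$.

Choose $v\in\mathcal V$ with $\|v-v_*\|\le m^{-1/2}\le\omega$. Since $0\preceq H\preceq I$, these bounds and (8) give
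$$\|\mathbb EU_s\|\le\omega(1+a)\,,\qquad\sqrt q\le3a+\omega\,,\qquad\omega(1+\|v\|)\le a+2\omega\,.$$
By (6), $\rho\lesssim a+\omega$ and $\|\bar U\|\lesssim\omega(1+a)$. So $c(\pi,v,J)\lesssim\tau a+B\omega(1+a)$, which is the claim. ∎

### A.3 Proof of Theorem 3

Let the contexts be uniform on $[0,1]$ and the reward noise be $\mathcal N(0,\sigma^2)$. The logging policy of a task pulls arm 1 with a probability $\lambda\in(0,1]$ that depends on the task. Then $\Gamma_s=\lambda$, and $C(\pi)\le\mathbb E[1/\lambda]$ for every $\pi$. The number of pulls is $j$ with probability
$$\beta_j(\lambda)=\binom nj\lambda^j(1-\lambda)^{n-j}.$$
We reveal $j$ to the learner, and also $\theta$ when $j\ge1$. The log can be simulated from this *summary*.

Such logging can be made deterministic. Split $[0,1]$ into $K$ equal cells. In each cell, assign arm 1 to a cyclic interval of relative length $\lambda$, with an independent uniform shift drawn once per task. Still $\Gamma_s=\lambda$. The actions are i.i.d. Bernoulli given contexts in distinct cells, so the law of the dataset changes by at most $mn^2/K$ in total variation. This is negligible for large $K$.

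We use the ellipse $z=\sin^2((\alpha+\mathrm it)/2)$, where $\alpha\in[-\pi,\pi]$ and $t>0$ is fixed. It encloses $[0,1]$, and on it
$$|z|=\sin^2\frac\alpha2+\sinh^2\frac t2\,,\qquad|z|+|1-z|=\cosh t\,,\qquad\sum_j|\beta_j(z)|=\cosh^nt\,.\tag{9}$$

**Lemma 9.** *Let $L$ be an integer with $\sqrt n\le L\le n$, and let $0<\epsilon\le1/4$. There is a signed measure $\nu$ on $(0,1]$ with total mass at least $1-\epsilon$ and negative part of mass at most $\epsilon$, such that*
$$\int\frac{d|\nu|}\lambda\le\frac{5L^2}\epsilon\,,\qquad\sum_{j\ge1}\Big|\int\beta_j\,d\nu\Big|\le e^{-L^2/(2n)}.$$
*The sum is zero when $L=n$.*

*Proof.* Let $T(\lambda)=T_L(1-2\lambda)$, with zeros $\lambda_1,\dots,\lambda_L$ and Lagrange basis $\mathcal L_1,\dots,\mathcal L_L$. We have $\sum_l1/\lambda_l=-T'(0)=2L^2$. Also $|\mathcal L_l|\le2$ on $[0,1]$, because
$$\mathcal L_l(\lambda)=\frac1L\Big(1+2\sum_{k=1}^{L-1}T_k(1-2\lambda_l)T_k(1-2\lambda)\Big)\,.$$
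Set $\lambda_0=\epsilon/(4L^2)$ and
$$\nu=\delta_{\lambda_0}-\sum_{l=1}^L\frac{\lambda_0}{\lambda_l}\mathcal L_l(\lambda_0)\,\delta_{\lambda_l}\,.$$
The sum has total variation norm at most $4L^2\lambda_0=\epsilon$. This gives the claims on the masses, and $\int d|\nu|/\lambda\le4L^2/\epsilon+2L^2\epsilon\le5L^2/\epsilon$.

Let $p$ be a polynomial with $p(0)=0$. If $\deg p\le L$, then $\int p\,d\nu=0$, because $p(\lambda)/\lambda$ equals its interpolant. This settles $L=n$. In general, the residue theorem gives
$$\int p\,d\nu=\frac1{2\pi\mathrm i}\oint\frac{\lambda_0T(\lambda_0)\,p(z)}{z(z-\lambda_0)T(z)}\,dz\,.$$
We integrate over the ellipse with $t=L/n\le1$. There $|T(z)|\ge\sinh Lt$, $|dz|=\sqrt{|z||1-z|}\,d\alpha$, and $|z|\ge t^2/4+\alpha^2/\pi^2$. Since $L^2\ge n$, we have $\lambda_0\le t^2/16$, and so $|z-\lambda_0|\ge\frac34|z|$. By (9),
$$\sum_{j\ge1}\Big|\int\beta_j\,d\nu\Big|\le\frac{t^2}{16}\cdot\frac43\sqrt{\cosh t}\cdot\frac{\cosh^nt}{\sinh Lt}\cdot\frac1{2\pi}\int_{\mathbb R}\Big(\frac{t^2}4+\frac{\alpha^2}{\pi^2}\Big)^{-3/2}d\alpha=\frac{\sqrt{\cosh t}}3\cdot\frac{\cosh^nt}{\sinh Lt}\,.$$
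Finally, $\sqrt{\cosh t}\le1.25$, $\cosh^nt\le e^{L^2/(2n)}$, and $\sinh Lt\ge0.43\,e^{L^2/n}$. ∎

**Lemma 10.** *Let $p_+$ and $p_-$ be positive densities of $\theta$ with respect to a common measure, and let*
$$\chi=\int|p_+-p_-|\,\frac{\max\{p_+,p_-\}}{\min\{p_+,p_-\}}\,.$$
*For $L$ as in Lemma 9, there are two joint laws of $(\theta,\lambda)$ with these marginals and $\mathbb E[1/\lambda]\le1+27L^2\chi$, whose summaries are within $3e^{-L^2/(2n)}$ in total variation. The summaries have the same law when $L=n$.*

*Proof.* For each $\theta$, let $\overline p\ge\underline p$ be the two densities. Take $\nu$ from Lemma 9 with $\epsilon=\underline p/(4\overline p)$, and rescale it to a measure $\nu_\theta$ of total mass $\overline p-\underline p$. The scale factor is at most $\frac43(\overline p-\underline p)$, so the negative part has mass $\|\nu_\theta^-\|\le\underline p/3$.

At this $\theta$, give $\lambda$ the measure $\nu_\theta^++(\underline p-\|\nu_\theta^-\|)\delta_1$ under the law with the larger density, and $\nu_\theta^-+(\underline p-\|\nu_\theta^-\|)\delta_1$ under the other. The masses are $\overline p$ and $\underline p$, as required. Under both laws,
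$$\mathbb E[1/\lambda]\le1+\int\tfrac43(\overline p-\underline p)\,\frac{5L^2}\epsilon\le1+27L^2\chi\,.$$
The densities of the summaries at $(j,\theta)$, $j\ge1$, differ by $|\int\beta_j\,d\nu_\theta|$. The difference at $j=0$ is at most the total of these. Since $\int(\overline p-\underline p)\le2$, the total variation distance is at most $\frac83e^{-L^2/(2n)}$, and it is zero when $L=n$. ∎

Take $L=\min\{n,\lceil\sqrt{2n\log(12m)}\rceil\}$, so that $L^2\lesssim n\Lambda$. The two datasets are then within $1/4$ in total variation. We choose $p_-$ as the mirror image of $p_+$, so their means are $\pm\mu$. Under one of the laws, with probability at least $3/8$, the learned policy pulls the worse arm at least half of the time and loses at least $\mu/2$. With deterministic logging the probability is still at least $1/3$.

It remains to make $\mu$ large subject to $\chi\le\zeta$, where $\zeta=(C-1)/(27L^2)\gtrsim C/(n\Lambda)$. Let $p_+$ put mass $p_1$ on $\Delta$, mass $p_2$ on $-\Delta$, and the rest on $0$. Then $\chi=2(p_1-p_2)p_1/p_2$.

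- If $\zeta\le4/3$, take $p_2=\zeta/4$, $p_1=2p_2$, and $\Delta=\tau/\sqrt{3p_2}$. Then $\chi=\zeta$, the second moment is $\tau^2$, and $\mu=\tau\sqrt{\zeta/12}\le B$.
- If $\zeta>4/3$, take $p_2=\min\{1/3,2/\zeta\}$, $p_1=1-p_2$, and $\Delta=\min\{B,\tau/(2\sqrt{p_2})\}$. Then $\chi\le\zeta$, the variance is at most $4\Delta^2p_2\le\tau^2$, and $B\ge\mu\ge\frac13\min\{B,\tau\sqrt{\zeta/8}\}$.

This proves the first claim. For the second, take $p_\pm=\mathcal N(\pm\tau,\tau^2)$. Then $\chi\le\int(p_++p_-)e^{2|\theta|/\tau}d\theta$, which is a universal constant. So $\chi\le\zeta$ when $C\ge c_2n\Lambda$. ∎

### A.4 Proof of Theorem 5

The following lemma carries any polynomial from the two-armed bandit over to linear features.

**Lemma 11.** *Let $f=\sum_{j=0}^ng_j\beta_j$ with $f(0)=1$. There is an estimator $\tilde\theta_s$, computed from the log of task $s$ in $O(n^2d)$ arithmetic operations, such that*
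$$\mathbb E_s\tilde\theta_s=(I-f(\Gamma_s))\theta_s\,,\qquad\mathbb E_s\|\tilde\theta_s\|^2\le4(\|\theta_s\|^2+n\sigma^2)\sum_jg_j^2\,.$$

*Proof.* For a variable $w$, let $\theta^0(w)=0$ and
$$\theta^t(w)=\theta^{t-1}(w)+(1-w)\,\phi_t\big(Y_t-\phi_t^\top\theta^{t-1}(w)\big)\,,\qquad t\in[n]\,.$$
Expand $\theta^n(w)=\sum_j\xi_jw^j$ and set $\tilde\theta_s=\sum_jg_j\xi_j$. With $M_t=I-(1-w)\phi_t\phi_t^\top$,
$$\theta^n(w)=(I-M_n\cdots M_1)\theta_s+(1-w)\sum_tM_n\cdots M_{t+1}\phi_t\,(Y_t-\phi_t^\top\theta_s)\,.$$
By independence, $\mathbb E_s\theta^n(w)=(I-(I-\Gamma_s+w\Gamma_s)^n)\theta_s$. So $\mathbb E_s\xi_j=(\mathbb 1\{j=0\}I-\beta_j(\Gamma_s))\theta_s$. Since $g_0=f(0)=1$, the first claim follows.

For $|w|=1$, the matrix $M_t$ is normal. Its eigenvalues lie in $\{1,\ 1-\|\phi_t\|^2+w\|\phi_t\|^2\}$, so $\|M_t\|\le1$. The noise terms are independent and centered given the features. Hence $\mathbb E_s\|\theta^n(w)\|^2\le4\|\theta_s\|^2+4n\sigma^2$. By Parseval's identity, $\sum_j\mathbb E_s\|\xi_j\|^2$ obeys the same bound. The Cauchy–Schwarz inequality completes the proof. ∎

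For $0\le k\le n$, let $N=2k+1$ and define the polynomial $f_k$ of degree $k$ by
$$f_k(\sin^2\vartheta)=\frac{\sin N\vartheta}{N\sin\vartheta}=\frac1N\sum_{|r|\le k}\cos2r\vartheta\,.$$
It satisfies $f_k(0)=1$ and $\sqrt\lambda\,|f_k(\lambda)|\le1/N$ on $[0,1]$.

**Lemma 12.** *The coefficients in $f_k=\sum_jg_j\beta_j$ satisfy $\sum_jg_j^2\le(n+1)^2(2n+1)\,e^{2n\psi(k/n)}$.*

*Proof.* By the triangle inequality and the monotonicity of $\psi$, it suffices to treat $\cos2r\vartheta$ for $0\le r\le k$. Expand
$$(y_1+\mathrm iy_2)^{n+r}(y_1-\mathrm iy_2)^{n-r}=\sum_{j=0}^{2n}a_j\,y_1^{2n-j}y_2^j\,.$$
Taking real parts at $(y_1,y_2)=(\cos\vartheta,\sin\vartheta)$ shows that $\cos2r\vartheta$ has coefficients $g_j=a_{2j}/\binom nj$.

The sum $\sum_j|a_j|^2/\binom{2n}j$ is the squared Bombieri norm of the polynomial. It is proportional to the mean squared modulus on the unit sphere of $\mathbb C^2$, and so is invariant under unitary changes of variables. In the variables $(y_1\pm\mathrm iy_2)/\sqrt2$, the polynomial is a monomial. Therefore the sum equals $4^n/\binom{2n}{n+r}$.

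The standard estimate
$$\frac1{n+1}\le\binom nj\,2^{-n}e^{n\psi(|2j/n-1|)}\le1$$
gives $\binom{2n}{2j}\le(n+1)^2\binom nj^2$ and $4^n/\binom{2n}{n+r}\le(2n+1)e^{2n\psi(r/n)}$. The claim follows. ∎

We also need that $k(\cdot)$ is stable. Let $M>1$ and $\gamma>1$. If $k(M)=n$, then $k(M^\gamma)=n$. Otherwise $2n\psi((k(M)+1)/n)>\log M$. Since $\psi(t)\le t^2$, this forces $k(M)+1>\sqrt{(\log M)/2}$. Since $\psi$ is convex and $\psi(0)=0$, it also forces $k(M^\gamma)\le\gamma(k(M)+1)$. In both cases,
$$2k(M^\gamma)+1\le(\gamma+o(1))(2k(M)+1)\quad\text{as }M\to\infty\,.\tag{10}$$
Fix $\epsilon\in(0,1)$. We send it to zero at the end of each bound.

**Upper bound.** Apply Lemma 11 to $f_k$ with $k=k(m^{1-\epsilon})$, and let $\hat V=\frac1m\sum_su_\pi(Z_s)^\top\tilde\theta_s$. Its bias is at most
$$\mathbb E\big[\|u_\pi(Z_s)\|_{\Gamma_s^+}\,\|\Gamma_s^{1/2}f_k(\Gamma_s)\theta_s\|\big]\le\frac{B\kappa}{2k+1}\,.$$
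By Lemmas 11 and 12, its standard deviation is at most a polynomial in $n$ times $m^{-\epsilon/2}$. This is $o(1/n)$, because $\log n=o(\log m)$. Now (10) gives the upper bound, uniformly in the dimension.

**Lower bound.** We use the two-armed bandit and the summaries of Appendix A.3. Let $k=k(m^{1+\epsilon})$, $N=2k+1$, and
$$\lambda_l=\sin^2\frac{(2l+1)\pi}{2N}\,,\qquad l=0,\dots,k\,.$$
Let $\nu=\sum_l\nu_l\delta_{\lambda_l}$, where $\nu_l=\prod_{i\ne l}\lambda_i/(\lambda_i-\lambda_l)$ are the Lagrange weights at $0$. Then $\int p\,d\nu=p(0)$ whenever $\deg p\le k$, and $\nu_l$ has sign $(-1)^l$.

At $\lambda_l$, the polynomials $f_k(\lambda)$ and $T_k(1-2\lambda)$ equal $(-1)^l/(N\sqrt{\lambda_l})$ and $(-1)^l\sqrt{\lambda_l}$. Integrating them and the constant $1$ gives
$$\sum_l\frac{|\nu_l|}{\sqrt{\lambda_l}}=N\,,\qquad\sum_l|\nu_l|\sqrt{\lambda_l}=1\,,\qquad\sum_l\nu_l=1\,.$$
By the Cauchy–Schwarz inequality, $\|\nu\|=\sum_l|\nu_l|$ satisfies $1\le\|\nu\|\le\sqrt N$.

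We define two laws, indexed by a sign $\pm$. With probability $(1-\epsilon)|\nu_l|/\|\nu\|$, let $\lambda=\lambda_l$ and $\theta=\pm(-1)^lB$. With probability $\epsilon$, let $\lambda$ be uniform on $[0,1]$ and $\theta$ be independent and uniform on $\{-B,B\}$. Under both laws, $\mathbb E\lambda^{-1/2}\le(1+\epsilon)N/\|\nu\|$.

Let $\pi$ pull arm 1 on a fraction
$$u=\frac{\kappa\|\nu\|}{(1+\epsilon)N}$$
of the contexts. For large $m$, either $k=n$ or $k$ is large, so $N\ge\kappa^2$ and $u\le1$. The coverage condition holds, and
$$V(\pi)=\pm\frac{1-\epsilon}{1+\epsilon}\cdot\frac{B\kappa}N\,.\tag{11}$$

It remains to compare the summaries. The law of $\lambda$ is the same in both cases, and hence so is the probability of $j=0$. For $j\ge1$, the probabilities of $(j,\theta)$ differ by at most $|\int\beta_j\,d\nu|/\|\nu\|$, and each is at least $\epsilon/(2n+2)$. If $k=n$, all differences vanish.

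Otherwise, expand $\beta_j(\lambda)=\sum_{r=0}^nc_{j,r}T_r(1-2\lambda)$. For $r\ge1$,
$$c_{j,r}=\frac1\pi\int_{-\pi}^\pi\beta_j(\sin^2(\alpha/2))\,e^{\mathrm ir\alpha}\,d\alpha\,.$$
Shifting $\alpha$ to $\alpha+\mathrm it$ and using (9),
$$\sum_j|c_{j,r}|\le2\inf_{t>0}e^{-rt}\cosh^nt=2e^{-n\psi(r/n)}.$$
The functional $p\mapsto\int p\,d\nu-p(0)$ vanishes for $\deg p\le k$, and is at most $2\|\nu\|$ in absolute value on each $T_r(1-2\lambda)$. Since $\beta_j(0)=0$ for $j\ge1$,
$$\frac1{\|\nu\|}\sum_{j\ge1}\Big|\int\beta_j\,d\nu\Big|\le4n\,e^{-n\psi((k+1)/n)}\le4n\,m^{-(1+\epsilon)/2}.$$
The $\chi^2$ divergence between the summaries is thus at most $64n^2(n+1)\epsilon^{-1}m^{-1-\epsilon}=o(1/m)$. So the total variation distance between the two datasets tends to zero. Under one of the laws, any estimator has expected absolute error at least $(1-o(1))|V(\pi)|$. Now (11) and (10) give the lower bound.

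The two special cases follow from $\psi(t)\sim t^2/2$ as $t\to0$ and from $\psi(1)=\log2$. ∎
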